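# The Exact Price of Bilinear Factorization in Robust Completion of Rank-One Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix completion combines an $l_1$ loss on the observed entries with a trace norm penalty. Scalable methods replace the unknown matrix by a product of two factors of width $d$. This is harmless when $d$ is at least the rank of a convex solution, but in practice $d$ is chosen from the rank of the data. We determine the worst-case cost of this choice for noiseless rank-one data. For $n\times n$ data with polynomially bounded dynamic range, the worst ratio between the factorized and convex optimal values is unbounded when $d=o(\log n)$. Throughout the range $\log n\ll d\le n^{o(1)}$, it converges to a constant $\kappa\approx1.092$, given explicitly by Bessel functions. The lower bounds hold for the all-ones matrix with the standard regularization parameter, and a gap of 4% persists up to width of order $\sqrt n$. The constant becomes $1$ if no entries are missing, and also if the observed entries must be fitted exactly.

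**Keywords:** Robust matrix completion, Bilinear factorization, Trace norm, Rank reduction, Schur multipliers

## 1. Introduction

Low-rank models are often fitted to data in which some entries are missing and others are unreliable. A standard convex formulation, robust matrix completion (RMC), balances an $l_1$ loss against the trace norm [2]. Its usual solvers need large singular value decompositions, so many methods work with two thin factors instead [1, 3].

The robust bilinear factorization (RBF) of Shang, Liu, Tong, Cheng and Cheng [1] is one such method. Its model has the same optimal value as the convex model once the width $d$ reaches the rank of a convex *solution*. The widths used in [1], however, are small multiples of the true or estimated rank of the *data*. These two ranks can differ, which suggests the following question.

> If the data have rank one and contain no noise, how much can the factorized model lose, and does a generous width remove the loss?

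We show that extra width removes the loss only down to a universal constant, where it then stays over a long range of widths. Our contributions are the following.

1. We give a rounding scheme that achieves ratio $\kappa+\varepsilon$ at logarithmic width, for every observation pattern and every regularization parameter.
2. We prove that $\kappa$ is optimal at every subpolynomial width, and that logarithmic width is necessary for a bounded ratio.
3. We show that the constant gap needs both missing entries and the sparse error term.
4. For binary data of rank $r$, we show that the corresponding ratio has order $\sqrt r$.

Section 2 recalls the models. Section 3 states the main theorem and discusses related work. Section 4 gives the rounding scheme, and Section 5 gives the lower bounds and extensions. Section 6 evaluates the constant, and Section 7 concludes.

## 2. Background

We write $\|\cdot\|_1$ for the entrywise $l_1$ norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_2$ for the Euclidean or spectral norm. The all-ones matrix is $J$, and $x_+=\max(x,0)$.

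An *instance* $(D,\Omega,\lambda)$ consists of data $D\in\mathbb R^{m\times n}$, a set $\Omega$ of observed positions, and a parameter $\lambda>0$. Put

$$F(L)=\|\mathcal P_\Omega(D-L)\|_1+\lambda\|L\|_*,\qquad f^0=\min_LF(L),\qquad f_d=\min_{\operatorname{rank}L\le d}F(L).$$

Thus $f^0$ is the RMC optimum. For $d\le m$, $f_d$ is the global optimum of the RBF model

$$\min_{U,V,S}\ \|\mathcal P_\Omega(S)\|_1+\lambda\|V\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(D)=\mathcal P_\Omega(UV^\top+S),\quad U^\top U=I_d .$$

It is also the optimum of the model of [3], which uses the penalty $\frac\lambda2(\|U\|_F^2+\|V\|_F^2)$. The standard parameter is $\lambda=\sqrt{\max(m,n)}$. The next comparison is contained in Theorem 4 of [1] and the proof of its Theorem 11.

**Theorem 1** ([1]). *Let $L^0$ minimize $F$, and let $r_0$ be its rank. If $d\ge r_0$, then $f_d=f^0$. If $d<r_0$ and $\lambda\le\sqrt{mn}$, then*
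$$f_d\le f^0+(\sqrt{mn}-\lambda)\,\sigma_{d+1}(L^0)\,(r_0-d).$$

This bound involves the spectrum of the unknown solution. We seek a bound in terms of the data alone.

## 3. Our Framework

### 3.1. Main Result

Let $I_0$ be the modified Bessel function, and define

$$\beta(u)=e^{-u/2}I_0(u/2)=\frac1\pi\int_0^1\frac{e^{-uv}}{\sqrt{v(1-v)}}\,dv,\qquad\psi=\beta+\beta'. \tag{1}$$

Define $T>0$ and $\kappa$ by

$$\int_0^T\beta(u)\psi(u)\,du=\frac12,\qquad\kappa=2\Big(1+\int_0^Te^{-u}\psi(u)\,du\Big)^{-2}. \tag{2}$$

Appendix A shows that $T$ exists and is unique. Numerically, $T\approx1.637$ and $\kappa\approx1.092$.

For $D=ab^\top\ne0$, let $R$ be the ratio of the largest to the smallest nonzero $|a_i|$. Let $G(n,d)$ be the maximum of $f_d/f^0$ over all nonempty $\Omega$, for the $n\times n$ matrix $D=J$ and $\lambda=\sqrt n$.

**Theorem 2.**

1. *Every instance with $D=ab^\top\neq0$ satisfies $f_d\le\kappa\,(2Rm)^{1/d}f^0$ for all $d\ge1$.*
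2. *For each $\varepsilon>0$ there is $\gamma>0$ such that $G(n,d)\ge\kappa-\varepsilon$ for all large $n$ and all $d\le n^\gamma$.*
3. *There is $c>0$ such that $G(n,d)\ge1.04$ whenever $1\le d\le c\sqrt n$.*
4. *$G(n,d)\ge\frac18\,n^{1/(22d)}$ for all $n,d\ge1$.*

*In particular, for $d=d(n)$,*

$$\lim_{n\to\infty}G(n,d)=\begin{cases}\infty,& d=o(\log n),\\[2pt] \kappa,& d/\log n\to\infty\ \text{ and }\ d=n^{o(1)}.\end{cases}$$

The same limits hold if the maximum also runs over all $\lambda$ and all rank-one data with $R\le n^C$, for any fixed $C\geq0$. The lower bounds concern global optima, so they apply to every algorithm for the factorized model.

### 3.2. A Scalar Model

Both directions of the proof use a model that keeps only the lengths of the rows of the two factors. For vectors $s\in\mathbb R^m$ and $t\in\mathbb R^n$ with positive entries, let

$$g(s,t)=\sum_{(i,j)\in\Omega}\big(|D_{ij}|-s_it_j\big)_++\lambda\|s\|_2\|t\|_2 .$$

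**Lemma 3.** *Every instance satisfies $\inf_{s,t}g(s,t)\le f^0$.*

*Proof.* Using the SVD, write $L=AB^\top$ with $\|A\|_F\|B\|_F=\|L\|_*$. Let $s_i$ and $t_j$ be the row lengths of $A$ and $B$. Then $|L_{ij}|\le s_it_j$, so $g(s,t)\le F(L)$. Zero lengths are handled by continuity. ∎

### 3.3. Connections to Existing Approaches

The closest positive result we know is due to McRae [4]. For the quadratic loss, under a restricted isometry property and small noise, the trace norm solution has rank at most $1.1$ times that of the ground truth. Sharp isometry thresholds for rank-restricted versions appear in [5, 6]. For deterministic patterns, [7] gives conditions under which convex completion is exact. All of these results restrict the measurements, whereas Theorem 2 allows every pattern.

Cosse and Demanet [8] point out that trace norm minimization can fail to complete a rank-one matrix, using a $2\times2$ example with one missing entry. Our construction for small widths extends that triangular example. General rank reduction results satisfy the constraints only approximately [9], or give additive errors for smooth losses [10]. They do not give a multiplicative guarantee for $F$. We know of no earlier determination of the worst-case ratio for data of fixed rank.

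Several of our tools are classical. Fourier transforms of measures are a standard source of Schur multipliers [11]. Building an extremal function from a truncated square root goes back to Landau's bound for partial sums of bounded power series [12], and Appendix A uses a continuous form of his device. Matching a rounding guarantee by a gap instance is familiar from semidefinite programming, for example in [13].

## 4. Rounding Algorithm

### 4.1. The Kernel

**Lemma 4.** *There is a bounded continuous function $K:\mathbb R\to\mathbb R$ with the following properties.*

1. *$K(x)=e^{-x}$ for $x\ge0$.*
2. *$0\le e^{-x}-K(x)\le\kappa(e^{-x}-1)$ for $x\le0$, with equality on the right for $-T\le x\le0$.*
3. *For all real vectors $s,t,x,y$ of compatible sizes, $\big\|\big(s_it_jK(x_i+y_j)\big)_{ij}\big\|_*\le\kappa\|s\|_2\|t\|_2$.*

Appendix A gives a formula for $K$ and proves the lemma. Note that properties 1 and 3 give $\kappa\ge K(0)=1$.

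### 4.2. Rounding Scheme

Let $D=ab^\top$. Changing the signs of rows or columns affects neither $f^0$ nor $f_d$, and the same is true of deleting zero rows and columns of $D$. We therefore assume that $a$ and $b$ are positive. We also assume $d\le m$, since otherwise $f_d=f^0$.

**Algorithm 1: Rounding to width $d$.**
*Input:* positive vectors $s,t$.

1. Set $s_i'=\max(s_i,\|s\|_2/m)$.
2. The numbers $\log(s_i'/a_i)$ lie in an interval of length $\log(Rm)$. Divide it into $d$ equal parts, and round each number up to the right endpoint $x_i$ of its part.
3. Set $\hat s_i=a_ie^{x_i}$ and $y_j=\log(t_j/b_j)$.

*Output:* $L_{ij}=\hat s_it_jK(x_i+y_j)$.

**Theorem 5.** *The output has rank at most $d$ and satisfies $F(L)\le\kappa(2Rm)^{1/d}g(s,t)$.*

*Proof.* Rows with the same $x_i$ are proportional, which gives the rank bound. We have $D_{ij}=\hat s_it_je^{-(x_i+y_j)}$ and $\hat s_i\ge s_i$. Properties 1 and 2 of Lemma 4 therefore give

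$$|D_{ij}-L_{ij}|\le\kappa(D_{ij}-\hat s_it_j)_+\le\kappa(D_{ij}-s_it_j)_+ .$$

Since $d\le m$,

$$\|\hat s\|_2\le(Rm)^{1/d}(1+1/m)^{1/2}\|s\|_2\le(2Rm)^{1/d}\|s\|_2 .$$

Property 3 now gives the required bound on $\|L\|_*$. ∎

Lemma 3 and Theorem 5 prove Theorem 2(1).

## 5. Theoretical Analysis and Applications

### 5.1. Sharpness of the Constant

Any gap between the scalar and convex models can be converted into a gap between the convex and factorized models.

**Lemma 6.** *Fix an instance $(D,\Omega,\lambda)$ with nonnegative entries and $f^0>0$, and positive vectors $s,t$. Suppose that the quotients $D_{ij}/(s_it_j)$, $(i,j)\in\Omega$, take at most $\ell$ distinct values below $1$, where $\ell\ge1$.*

*For every $\varepsilon>0$ there is $c>0$ such that, whenever $1\le d\le cn^{1/(2\ell)}$, some $n\times n$ instance with parameter $\sqrt n$ has optimal values satisfying*
$$\frac{\tilde f_d}{\tilde f^0}\ge\frac{f^0}{g(s,t)}-\varepsilon .$$
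*Its data matrix is obtained from $D$ by repeating rows and columns.*

The proof is in Appendix B. To find suitable starting instances, let $h>0$ and let $Q$ be a real $N\times N$ matrix with $N\ge2$ and $\|Q\|_2\le1$. Define

$$\Gamma(Q,h)=\frac{\sum_{i,j}Q_{ij}e^{h(j-i)}}{N+\sum_{i,j}|Q_{ij}|\,(e^{h(j-i)}-1)_+}.$$

**Lemma 7.** *If $0<\varepsilon<\Gamma(Q,h)$, there are an instance with $D=J$ and positive vectors $s,t$ such that $f^0\ge(\Gamma(Q,h)-\varepsilon)\,g(s,t)$. The products $s_it_j$ take at most $N-1$ distinct values above $1$.*

**Lemma 8.** *For every $\varepsilon>0$ there are $N$, $Q$ and $h$ as above with $\Gamma(Q,h)\ge\kappa-\varepsilon$.*

Both lemmas are proved in Appendix C. By Lemmas 6 and 7, for every $Q,h,\varepsilon$ there is $c>0$ such that

$$G(n,d)\ge\Gamma(Q,h)-\varepsilon\qquad\text{for }1\le d\le cn^{1/(2N-2)}. \tag{3}$$

Together with Lemma 8, this proves Theorem 2(2). For Theorem 2(3), apply (3) with

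$$N=2,\qquad h=\log3,\qquad Q=\frac1{25}\begin{pmatrix}24&7\\-7&24\end{pmatrix},\qquad\Gamma(Q,h)=\frac{8/3}{64/25}=\frac{25}{24}>1.04 .$$

**Remark.** The patterns in (3) can be taken to be connected bipartite graphs (Appendix B). In that case $J$ is the only rank-one completion of the observed entries.

### 5.2. Small Widths

**Lemma 9.** *If $\rho$ is an integer with $2\le\rho\le n^{1/(22d)}$, then $G(n,d)\ge\rho/4$.*

The proof is in Appendix D. Taking $\rho=\lfloor n^{1/(22d)}\rfloor$ gives Theorem 2(4), which is trivial when this integer is $1$. This completes the proof of Theorem 2.

### 5.3. Applications to Related Models

RMC has two familiar relatives. In robust PCA nothing is missing, and in exact completion there is no error term. Neither has a constant gap.

**Theorem 10.** *Let $D=ab^\top\ne0$.*

1. *If every entry is observed, then $f_d\le R^{1/d}f^0$.*
2. *For every $\Omega$, some exact completion of rank at most $d$ has trace norm at most $(2Rm)^{1/d}$ times the minimum over all exact completions.*

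The method also extends beyond rank one.

**Theorem 11.**

1. *If $D\in\{0,1\}^{m\times n}$ has rank $r\geq1$, then $f_{rd}\le\kappa\sqrt r\,(2m)^{1/d}f^0$ for all $\Omega$, $\lambda$ and $d$.*
2. *Let $r\ge2$ be a power of two and let $\varepsilon>0$. There is $c>0$ such that, whenever $1\le d\le c\sqrt n$, some $n\times n$ instance with binary data of rank at most $r$ and $\lambda=\sqrt n$ has $f_d/f^0\ge(\sqrt r-1)/2-\varepsilon$.*

Both theorems are proved in Appendix E.

## 6. Numerical Evaluation

The function $\beta$ has the expansion $\beta(u)=\sum_{k\ge0}\binom{2k}{k}(-u/4)^k/k!$. After integration by parts, (2) becomes

$$\beta(T)^2+2\int_0^T\beta(u)^2du=2,\qquad\kappa=2\Big(e^{-T}\beta(T)+2\int_0^Te^{-u}\beta(u)\,du\Big)^{-2}.$$

Summing the series gives $T\approx1.637$. The expression in parentheses is approximately $1.3533$, so $\kappa\approx1.092$. No proof in this paper depends on these decimals.

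## 7. Conclusions

Under arbitrary sampling, the rank of the data does not determine a width at which factorized and convex robust completion agree. For rank-one data of polynomial dynamic range, logarithmic width is necessary and sufficient for a bounded ratio. At larger subpolynomial widths, the worst ratio tends to $\kappa$.

These results concern objective values on worst-case patterns, and do not bound recovery error under random sampling. The limit of $G(n,n^\gamma)$ for fixed $0<\gamma<1/2$ remains open. We have shown only that its limit points lie in $[25/24,\kappa]$.

## APPENDIX A: Proof of Lemma 4

**Preliminaries.** Put $\chi=-\beta'$. By the integral in (1), the functions $\beta,\psi,\chi$ are positive and decreasing on $[0,\infty)$. Moreover, $\beta(0)=1$, $\psi(0)=1/2$ and $\int_0^\infty\chi=1$. The function

$$E(\tau)=1+2\int_0^\tau\beta\psi=\beta(\tau)^2+2\int_0^\tau\beta^2$$

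is strictly increasing, with $E(0)=1$. The series for $I_0$ gives $\beta(u)^2\ge e^{-u}(1+u^2/8)$, and hence $E(2)\ge\frac52-3e^{-2}>2$. Thus $T$ exists, is unique, and satisfies $T<2$.

We identify functions on $[0,\infty)$ with the measures having them as densities, and write $\delta$ for the unit mass at $0$. Let $\theta_\infty=\delta+\psi$. The Laplace transform of $\beta$ is $(z(z+1))^{-1/2}$. Hence the transforms of $\theta_\infty$ and $\delta-\chi$ are $(1+1/z)^{1/2}$ and $(1+1/z)^{-1/2}$. It follows that, on $[0,\infty)$,

$$\theta_\infty*\theta_\infty=\delta+du,\qquad\theta_\infty*(\delta-\chi)=\delta,\qquad\theta_\infty*e^{-u}=\beta, \tag{4}$$

where $du$ is Lebesgue measure.

Let $\theta$ be the restriction of $\theta_\infty$ to $[0,T]$, and write $\hat\theta(\omega)=\int e^{\mathrm i\omega u}d\theta(u)$. Let $dC(\omega)=d\omega/(\pi(1+\omega^2))$, so that $\int e^{\mathrm i\omega x}dC(\omega)=e^{-|x|}$. The last identity in (4) gives

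$$\int|\hat\theta|^2dC=\iint e^{-|u-v|}d\theta(u)\,d\theta(v)=1+2\int_0^T\psi\beta=2. \tag{5}$$

Define

$$K(x)=\frac\kappa2\int e^{-|x+u|}\,d(\theta*\theta)(u)=\frac\kappa2\int e^{\mathrm i\omega x}\,\hat\theta(\omega)^2\,dC(\omega). \tag{6}$$

This function is real, bounded and continuous.

**Property 1.** By (2), $\frac\kappa2\int e^{-u}d(\theta*\theta)=\frac\kappa2\big(\int e^{-u}d\theta\big)^2=1$. Thus $K(x)=e^{-x}$ for $x\ge0$.

**Property 2.** For $x\ge0$, the same normalization gives

$$e^x-K(-x)=\frac\kappa2\int\big(e^{x-u}-e^{-|x-u|}\big)\,d(\theta*\theta)(u)=\kappa\int_{[0,x]}\sinh(x-u)\,d(\theta*\theta)(u).$$

By (4), $0\le\theta*\theta\le\delta+du$, with equality on the right on $[0,T]$. The last integral therefore lies between $0$ and $\sinh x+\cosh x-1=e^x-1$. It equals $e^x-1$ when $x\le T$.

**Property 3.** By (6), the matrix is an integral of the complex rank-one matrices $(s_ie^{\mathrm i\omega x_i}\,t_je^{\mathrm i\omega y_j})_{ij}$. Each has trace norm $\|s\|_2\|t\|_2$. By (5), the integrating measure $\frac\kappa2\hat\theta^2dC$ has total variation $\kappa$. ∎

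## APPENDIX B: Proof of Lemma 6

**Step 1: the lifted instance.** Call $(i,j)\in\Omega$ *slack* if $D_{ij}<s_it_j$. Choose distinct $c_1,\dots,c_\ell\in[0,1)$ that include all quotients at slack positions. A slack position has *type $k$* if $D_{ij}=c_ks_it_j$.

Let $q\ge2$ and $W=\{1,\dots,q\}^\ell$. The lifted instance has rows $(i,w)$ and columns $(j,w')$, where $w,w'\in W$. Its entry there is $D_{ij}$, and its parameter is $\lambda$. For each $(i,j)\in\Omega$ we observe:

- the pairs with $w=w'$, if $(i,j)$ is not slack;
- the pairs $w,w'$ that differ in coordinate $k$ and in no other coordinate, if $(i,j)$ has type $k$.

Write $F'$ for its objective.

**Step 2: the convex value.** The matrix $P=\bigotimes_{k=1}^\ell\big((1-c_k)I_q+c_kJ_q\big)$ is positive semidefinite with unit diagonal. If $w,w'$ differ only in coordinate $k$, then $P_{ww'}=c_k$. Thus $(st^\top)\otimes P$ fits every observation that comes from a slack position. Its trace norm is $|W|\,\|s\|_2\|t\|_2$. Hence

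$$F'\big((st^\top)\otimes P\big)=|W|\,g(s,t). \tag{7}$$

**Step 3: the value at width $d$.** Let $L$ have rank at most $d$, and let $L^w=(L_{(i,w),(j,w)})_{ij}$ be its diagonal blocks. Fix a slack position $(i,j)$ of type $k$, and a line in $W$ along coordinate $k$. On this line consider the $q\times q$ matrix

$$Z_{ww'}=D_{ij}-L_{(i,w),(j,w')},$$

which has rank at most $d+1$. Call $w$ *bad* if $|Z_{ww}|>\sum_{w'\ne w}|Z_{ww'}|$. The bad points index a strictly diagonally dominant principal submatrix, which is nonsingular. So each line contains at most $d+1$ of them.

Taking the union over slack positions, at most a fraction $|\Omega|(d+1)/q$ of $W$ is bad. For every other $w$, the loss in the rows $(\cdot,w)$ is at least $\|\mathcal P_\Omega(D-L^w)\|_1$. Also $\|L\|_*\ge\sum_w\|L^w\|_*$. Therefore

$$F'(L)\ge\Big(1-\frac{|\Omega|(d+1)}q\Big)|W|\,f^0. \tag{8}$$

**Step 4: the standard parameter.** Replace each entry of the lifted data and pattern by a constant $p\times p$ block, and replace $\lambda$ by $p\lambda$. This multiplies both optimal values by $p^2$. For one inequality, use $L\otimes J_p$. For the other, pass from $L$ to its matrix $\bar L$ of block averages. Its rank is no larger, its loss is at most $p^{-2}$ times that of $L$, and $p\|\bar L\|_*\le\|L\|_*$.

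Let $n_0$ be the larger dimension of $D$, and choose

$$p=\lfloor\sqrt n/\lambda\rfloor,\qquad q=\big\lfloor(\lambda\sqrt n/n_0)^{1/\ell}\big\rfloor .$$

Both dimensions are then at most $n_0q^\ell p\le n$. Pad to size $n\times n$ with unobserved copies of rows and columns, which changes neither optimal value. Replacing $p\lambda$ by $\sqrt n$ changes each value by a factor $1+o(1)$.

If $c$ is small, the condition $1\le d\le cn^{1/(2\ell)}$ makes $n$ large and $|\Omega|(d+1)/q$ small. The lemma follows from (7) and (8). ∎

For the remark in Section 5.1, add at most $2n-1$ observations to make the pattern connected. The value at width $d$ cannot decrease. The explicit matrix from Steps 2 and 4 has bounded entries and cost of order $q^\ell p^2\asymp n^{3/2}$, and this cost increases by only $O(n)$.

## APPENDIX C: Proofs of Lemmas 7 and 8

***Proof of Lemma 7.*** Fix $Q$ and $h$, and let $M\to\infty$. For $1\le i,j\le N$, take row groups of sizes $m_i=\lceil Me^{-2hi}\rceil$ and column groups of sizes $n_j=\lceil Me^{2hj}\rceil$. Let $\xi_i$ and $\eta_j$ be their indicator vectors, normalized to unit length. Set $\lambda=Me^{-hN}$.

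Let $s$ equal $e^{hi}$ on row group $i$, and let $t$ equal $e^{-hj}$ on column group $j$. Their products take $N-1$ values above $1$, and $\|s\|_2\|t\|_2=M(N+o(1))$.

Observe each entry of block $(i,j)$ independently, with probability $\lambda|Q_{ij}|/\sqrt{m_in_j}\le1$. Let $Y$ equal $\operatorname{sign}Q_{ij}$ on the observed entries of that block, and zero on all unobserved entries. Then $\mathbb EY=\lambda\sum_{i,j}Q_{ij}\xi_i\eta_j^\top$ has spectral norm at most $\lambda$.

The matrix $Z=Y-\mathbb EY$ has dimensions $O(M)$ and independent centered entries bounded by $1$. Hence

$$\mathbb E\|Z\|_2^4\le\mathbb E\operatorname{tr}\big((ZZ^\top)^2\big)=O(M^3).$$

By the inequalities of Markov and Chebyshev, there are outcomes in which $\|Y\|_2\le(1+o(1))\lambda$ and every block $(i,j)$ has $\lambda M\big(|Q_{ij}|e^{h(j-i)}+o(1)\big)$ observed entries. For these outcomes and every $L$,

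$$\langle Y,J\rangle=\langle Y,J-L\rangle+\langle Y,L\rangle\le(1+o(1))F(L).$$

Consequently,

$$f^0\ge\lambda M\Big(\sum_{i,j}Q_{ij}e^{h(j-i)}-o(1)\Big).$$

Each observed entry of block $(i,j)$ contributes $(1-e^{h(i-j)})_+$ to $g$. Therefore

$$g(s,t)=\lambda M\Big(N+\sum_{i,j}|Q_{ij}|(e^{h(j-i)}-1)_++o(1)\Big).$$

Taking $M$ large proves the lemma. ∎

***Proof of Lemma 8.*** We use the notation of Appendix A.

**Step 1: a dual measure.** Since $\int_0^T\psi\le T/2<1$, the Neumann series gives a convolution inverse $\nu$ of $\theta$. It is the sum of $\delta$ and an integrable function on $[0,\infty)$. By (4), $\theta*(\delta-\chi)=\delta$ on $[0,T]$. Convolving with $\nu$ shows that $\nu=\delta-\chi$ on $[0,T]$.

Let $\check\theta$ be the reflection of $\theta$ about $0$, and put $\mu=\check\theta*\nu$. This is a finite signed measure on $[-T,\infty)$. Its Fourier transform $\hat\mu=\overline{\hat\theta}/\hat\theta$ has modulus one. On the negative axis $\mu$ is absolutely continuous, and for $0<x<T$ its density at $-x$ is

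$$\psi(x)-\int_0^{T-x}\psi(x+v)\chi(v)\,dv\ge\psi(x)\Big(1-\int_0^\infty\chi\Big)=0 .$$

By (5) and (6), $\int K\,d\mu=\frac\kappa2\int\hat\theta^2\hat\mu\,dC=\kappa$. On $[-T,\infty)$, Lemma 4 gives $e^{-x}=K(x)+\kappa(e^{-x}-1)_+$. Hence

$$\int e^{-x}d\mu=\kappa\Big(1+\int(e^{-x}-1)_+\,d\mu\Big). \tag{9}$$

**Step 2: discretization.** For $k\in\mathbb Z$ put $\mu_k=\int(1-|x/h-k|)_+\,d\mu(x)$, and let $Q=(\mu_{i-j})_{i,j=1}^N$. Convolution with $\mu$ is unitary on $L^2(\mathbb R)$. The matrix $Q$ is its compression to the orthonormal functions $h^{-1/2}\mathbf 1_{[jh,(j+1)h)}$, so $\|Q\|_2\le1$.

The sequence $(\mu_k)$ is absolutely summable, vanishes for $k<-T/h-1$, and is nonnegative for $k<0$. Therefore

$$\lim_{N\to\infty}\Gamma(Q,h)=\frac{\sum_k\mu_ke^{-hk}}{1+\sum_k\mu_k(e^{-hk}-1)_+}.$$

The two sums are the $\mu$-integrals of the piecewise linear interpolants of $e^{-x}$ and $(e^{-x}-1)_+$ on the grid $h\mathbb Z$. As $h\to0$, these interpolants converge uniformly on $[-T,\infty)$. By (9), the quotient tends to $\kappa$. ∎

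## APPENDIX D: Proof of Lemma 9

Put $\lambda=\sqrt n$, $N=2d$, $p=\lceil\lambda\rceil\rho^{5d}$ and $M=p\rho^N$. For $1\le i,j\le N$, take row groups of sizes $m_i=p\rho^{2(N-i)}$ and column groups of sizes $n_j=p\rho^{2j}$. Each family has total size at most $2p\rho^{4d}\le\sqrt n\,\rho^{11d}\le n$. Observe exactly the blocks with $i\ge j$. Let $\xi_i,\eta_j$ be the normalized indicator vectors, and note that $\sqrt{m_in_j}=M\rho^{j-i}\ge p$.

The matrix $M\sum_{i,j}\rho^{-|i-j|}\xi_i\eta_j^\top$ equals $1$ at every observed position. Its trace norm is $MN$, because $(\rho^{-|i-j|})_{ij}$ is positive semidefinite. Hence $f^0\le2\lambda Md$.

Suppose that $\operatorname{rank}L\le d$ and $F(L)<\lambda M\rho d/2$. Define $X_{ij}=\xi_i^\top L\eta_j/M$. Put $E_{ij}=\rho^{j-i}-X_{ij}$ for $i\ge j$, and $E_{ij}=0$ otherwise. Then $\operatorname{rank}X\le d$ and $M\|X\|_*\le\|L\|_*$. Summing the residuals in an observed block shows that its loss is at least $pM|E_{ij}|$. Since $2\rho d(4\rho)^d\le\rho^{5d}$, we obtain

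$$\|X\|_*<\frac{\rho d}2,\qquad\|E\|_1<\frac{\lambda\rho d}{2p}\le\frac14(4\rho)^{-d}. \tag{10}$$

Let $B$ have $1$ on the diagonal, $-1/\rho$ on the subdiagonal, and zeros elsewhere, so that $\|B\|_2\le2$. The matrix $Z=B(X+E)$ is upper triangular, with $Z_{11}=1$ and $Z_{ii}=1-X_{i-1,i}/\rho$ for $i\ge2$. Since $\sum_i|X_{i-1,i}|\le\|X\|_*<\rho d/2$, at least $d+1$ diagonal entries of $Z$ are at least $1/2$.

Let $A$ be the principal submatrix of $Z$ on $d+1$ such indices. Then $\det A\ge2^{-d-1}$, and $\|A\|_*\le2\rho d$ by (10). By the arithmetic–geometric mean inequality, the $d$ largest singular values of $A$ have product at most $(2\rho)^d$. Thus

$$\sigma_{d+1}(A)\ge\tfrac12(4\rho)^{-d}.$$

On the other hand, $BX$ has rank at most $d$, so (10) gives $\sigma_{d+1}(A)\le\|BE\|_2<\frac12(4\rho)^{-d}$. This contradiction shows that $f_d\ge\lambda M\rho d/2\ge(\rho/4)f^0$. ∎

## APPENDIX E: Proofs of Theorems 10 and 11

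***Proof of Theorem 10.*** As in Section 4.2, assume that $a,b$ are positive and $d\le m$.

1. Partition the rows into at most $d$ groups $I$, within each of which $a$ varies by a factor of at most $R^{1/d}$. Let $H$ be block diagonal with blocks $a_I\mathbf 1^\top/(\mathbf 1^\top a_I)$. Then $\operatorname{rank}H\le d$, $HD=D$ and $\|H\|_2\le R^{1/d}$. The matrix $H$ is nonnegative with column sums $1$, so $\|D-HL\|_1=\|H(D-L)\|_1\le\|D-L\|_1$. Hence $F(HL)\le R^{1/d}F(L)$.

2. Take the row lengths $s,t$ of a minimum trace norm completion, as in Lemma 3. Then $s_it_j\ge D_{ij}$ on $\Omega$. Rows and columns of zero length are unobserved and can be filled with zeros. On the remaining ones, run Algorithm 1 with $e^{-|x|}$ in place of $K$. We have $x_i+y_j\ge0$ on $\Omega$, so the output is an exact completion. The kernel $e^{-|x|}=\int e^{\mathrm i\omega x}dC(\omega)$ satisfies Lemma 4(3) with constant $1$. The proof of Theorem 5 gives the bound. ∎

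***Proof of Theorem 11.***

1. We use the following consequence of John's theorem [14]. A real matrix of rank $r$ with entries in $[-1,1]$ has a representation $D_{ij}=\langle p_i,q_j\rangle$ with $\max_i\|p_i\|_2\max_j\|q_j\|_2\le\sqrt r$. Tensoring these vectors with the rows of the factors of $L$ gives $\|D\odot L\|_*\le\sqrt r\,\|L\|_*$, where $\odot$ is the entrywise product.

   We may assume $d\le m$. Apply Algorithm 1 to $(J,\Omega\cap\operatorname{supp}D,\lambda)$, which has the same function $g$ as $(D,\Omega,\lambda)$. If $L$ is the output, then $D\odot L$ has rank at most $rd$. Its loss on the original instance equals the loss of $L$ on the auxiliary one. Theorem 5 and Lemma 3 give the claim.

2. Let $H$ be a Hadamard matrix of order $r$. Take $D=(J+H)/2$, fully observed, with $\lambda=1$. Since $\|\cdot\|_1\ge\|\cdot\|_*$, we have $f^0=\|D\|_*\ge(r^{3/2}-r)/2$. For $s=t=\mathbf 1$ we have $g(s,t)=r$, and the only quotient below $1$ is $0$. Apply Lemma 6 with $\ell=1$. ∎
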